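# Polynomial Sensitivity of Pareto Fronts of Randomly Perturbed Smooth Convex Programs with a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz continuity of the perturbation map of a convex program with $p$ componentwise ordered objectives, $n$ variables, and $m$ inequality constraints. We assume that the derivatives of the data up to order $p+2$ are bounded by $L$, that the feasible sets lie in the unit ball, and that the Slater condition holds with margin $3\sigma$. Noise of size $\sigma$ is added to the right-hand sides and, as a common linear term, to the objectives. With probability at least $1-\delta$, the whole Pareto front and Pareto set are then locally Lipschitz in the data. For fixed $p$, the Lipschitz constant and the reciprocal of its radius of validity are polynomial in $n$, $m$, $L$, $1/\sigma$, and $1/\delta$. Neither strong convexity nor independence of the constraint gradients is assumed. Examples show that both kinds of noise are needed and that the degree of the polynomial must grow at least linearly with $p$.

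**Key Words.** Multiobjective optimization, perturbation maps, Lipschitz continuity, smoothed analysis, quantitative Sard theorem.

## 1. Introduction

In a convex program with one objective, the Lagrange multipliers bound the rate at which the optimal value responds to the right-hand side $u$. With several objectives, the optimal value is replaced by the Pareto front $W(u)$. Tanino (Ref. 1) called $W$ the perturbation map and gave an inner estimate of its contingent derivative. He listed its Lipschitz continuity among the open problems. The multipliers still control $W(u)+R^p_+$, but the edge of the front can slide arbitrarily fast along the boundary of this set, even in smooth problems with two objectives.

Later work has found conditions which exclude such behavior. Shi (Ref. 2) gave conditions for equality in Tanino's estimate, and Bednarczuk (Ref. 3) derived Hölder and Lipschitz estimates from growth conditions. Bianchi *et al.* (Ref. 4) studied condition numbers of convex problems. Cánovas *et al.* (Ref. 5) computed the Lipschitz modulus of the epigraphical front map in the linear case. For semialgebraic maps, Daniilidis and Pang (Ref. 6) proved generic continuity results of a qualitative kind. None of these results shows that the front of a typical large problem moves at a moderate speed.

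We prove this for smooth convex programs with a fixed number of objectives, under the boundedness and Slater conditions of Assumption 3.1. "Typical" is meant as in the smoothed analysis of Spielman and Teng (Ref. 7): an arbitrary problem is subjected to a small random perturbation. Smoothed bounds are known for the condition number of a scalar linear program whose matrix is perturbed (Ref. 8), for two-dimensional shadows of polytopes with perturbed right-hand sides (Ref. 9), and for the number of Pareto optima of integer problems (Ref. 10). We perturb only a linear term and the right-hand side, as in the genericity theorem of Spingarn and Rockafellar (Ref. 11). The Hessians and the constraint gradients are left unchanged and may be arbitrarily degenerate.

The difficulty is that the estimate must hold at all points of the front simultaneously, with polynomial dependence on the dimension. Yomdin's quantitative Sard theorem (Refs. 12 and 13) gives simultaneous estimates, but its constants depend on the dimension. We show that a volume bound on the graph of a map reduces its use to $O(p)$ dimensions. Convexity supplies this bound through Minty's transformation (Ref. 14), which Alberti and Ambrosio (Ref. 15) used to study the area of monotone graphs.

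The paper is organized as follows. Section 2 contains the Sard theorem. Section 3 verifies its hypotheses for the Kuhn–Tucker system. Section 4 gives the main theorem, its consequences, and the examples. Section 5 bounds the expected Lipschitz modulus of linear programs.

## 2. Near-Critical Values of Smooth Maps

Throughout the paper, $p\ge1$ and $q\ge p+1$ are integers, and

$$k=p-1,\qquad \alpha=(q-p)/(q-1).\tag{1}$$

The letter $C$ denotes positive constants depending only on $p$ and $q$. Norms are Euclidean unless indicated, and derivatives carry their multilinear operator norms. We write $B$ for the closed unit ball of any dimension, $\omega_N$ for its volume in $R^N$, and $T^k$ for the torus $(R/2\pi\mathbb Z)^k$.

**Definition 2.1.** For a matrix $A$, let $s(A)=\min_{|v|=1}|A^Tv|$. A point is $\epsilon$-critical for a map $F$ if $s(DF)\le\epsilon$ there. Its image is an $\epsilon$-critical value.

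**Proposition 2.1.** (*Yomdin, Ref. 12; see Ref. 13, Chapter 9*). Let $H$ be a $C^q$ map from $2B\subset R^{a+k}$ to $R^a$ whose derivatives of orders $1,\dots,q$ are bounded by $M$. For $0<\tau\le1$, its $\epsilon$-critical values can be covered by

$$C(a,k,q,M)\Big[\sum_{i=0}^{a-1}\tau^{-i-(a+k-i)/q}+\epsilon\,\tau^{-a-k/q}\Big]$$

balls of radius $\tau$.

Taking $\tau=\epsilon^{q/(q-1)}$ shows that these values have measure at most $C(a,k,q,M)\epsilon^\alpha$. For $\epsilon>1$, this bound is trivial.

For a square matrix $A$ with singular values $s_i$, and for $\beta>0$, put

$$\Delta_\beta(A)=\det(A^TA+\beta^2I)^{1/2}=\prod_i(s_i^2+\beta^2)^{1/2}.$$

**Lemma 2.1.** $\Delta_{\beta\beta'}(AA')\le\Delta_\beta(A)\Delta_{\beta'}(A')$.

**Proof.** Let $E=(A'A'^T+\beta'^2I)^{1/2}$. Since $E^2\succeq A'A'^T$ and $E^2\succeq\beta'^2I$, the square of the left-hand side is at most

$$\det(AE^2A^T+\beta^2\beta'^2I)=\det(EA^TAE+\beta^2\beta'^2I)\le(\det E)^2\det(A^TA+\beta^2I).\qquad\square$$

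**Theorem 2.1.** Let $N\ge2$, $Q=[-\sigma,\sigma]^N$, and $K\ge\max(N,1/\sigma)$. Let $Z\subset R^N$ be compact. Let $F:(Z+B)\times T^k\to R^N$ be a $C^q$ map whose derivatives of orders $1,\dots,q$ are bounded by $K$. Suppose that, for every $\theta$,

$$\int_{\{z\in Z+B\,\mid\,F(z,\theta)\in(1+1/N)Q\}}\Delta_{1/K}(D_zF(z,\theta))\,dz\le K\operatorname{vol}Q.\tag{2}$$

Let $\Gamma$ be the set of $\epsilon$-critical points of $F$ in $(Z\times T^k)\cap F^{-1}(Q)$. Then

$$\operatorname{vol}F(\Gamma)\le CK^{2p}\epsilon^{\alpha/5}\operatorname{vol}Q.\tag{3}$$

**Proof.** Define $\gamma$ by $\gamma^{5p}=\epsilon^\alpha$. If $\gamma>K^{-2}$, then (3) is trivial. Assume therefore that $\gamma\le K^{-2}$, and put $\rho=\gamma/(100K^2)$. The cell with center $(z_0,\theta_0)$ is

$$V=(z_0+\rho B)\times(\theta_0+\rho^2B).$$

Suppose that $V$ meets $\Gamma$, and let $A=D_zF(z_0,\theta_0)$. We first prove that

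$$\operatorname{vol}F(\Gamma\cap V)\le C\gamma^{5p-1}\,\omega_N\rho^N\Delta_{1/K}(A).\tag{4}$$

Write

$$F(z_0+\rho\zeta,\theta_0+\rho^2\vartheta)=F(z_0,\theta_0)+\rho[A\zeta+e(\zeta,\vartheta)].$$

For $|\zeta|\le5$ and $|\vartheta|\le2$, we have $\|De\|\le8K\rho$, and the derivatives of $e$ of orders $2,\dots,q$ are bounded by $K\rho$. Hence $e$ and its derivatives up to order $q$ are bounded there by

$$50K\rho\le\gamma/(2N).\tag{5}$$

Let $a$ be the number of singular values of $A$ which do not exceed $\gamma$.

*Case 1: $a\ge10p$.* The set $F(V)$ lies in a translate of $\rho[AB+(\gamma/2N)B]$. By the Cauchy–Schwarz inequality, the support function of the bracket satisfies

$$|A^Tv|+(\gamma/2N)|v|\le(1+1/N)^{1/2}(|A^Tv|^2+\gamma^2|v|^2)^{1/2}.$$

The right-hand side is the support function of an ellipsoid of volume at most $2\omega_N\Delta_\gamma(A)$. Since $\gamma K\le\gamma^{1/2}\le1$,

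$$\Delta_\gamma(A)\le(\sqrt2\,\gamma K)^{10p}\Delta_{1/K}(A)\le C\gamma^{5p}\Delta_{1/K}(A).$$

This proves (4).

*Case 2: $a<10p$.* Choose orthonormal coordinates in the source and the target so that $A=\operatorname{diag}(A_1,A_2)$, where $A_2$ contains the $a$ small singular values. Put

$$G=(G_1,G_2)=\operatorname{diag}(A_1,\gamma I_a)^{-1}(A\zeta+e),\qquad \xi=(\zeta_2,\vartheta).$$

By (5), $G_1=\zeta_1+r(\zeta_1,\xi)$, where $r$ and its derivatives are bounded by $1/(2N)$. The derivatives of $G_2$ are bounded by 2. At points corresponding to $\Gamma\cap V$, we have $s(DG)\le\epsilon/\gamma<1/2$. There are no such points if $a=0$, so assume that $a\ge1$. If $a=N$, the first block is simply absent below.

For $|v|\le1+1/N$ and $|\xi|\le2$, the contraction principle gives a unique solution $\zeta_1=\phi_v(\xi)\in3B$ of $G_1=v$. Differentiate this equation $j\le q$ times. This expresses $(I+D_1r)D^j\phi_v$ through derivatives of $r$ and lower derivatives of $\phi_v$, with a number of terms depending only on $j$. Hence the derivatives of $\phi_v$ and of

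$$H_v(\xi)=G_2(\phi_v(\xi),\xi)$$

up to order $q$ are bounded by $C$, independently of $N$.

The change of variables $(\zeta_1,\xi)\mapsto(v,\xi)$ and its inverse have first derivatives bounded by 2. In the new variables, $DG$ becomes

$$\begin{pmatrix}I&0\\E&DH_v\end{pmatrix},\qquad\|E\|\le C.$$

Consequently $s(DH_v)\le Cs(DG)\le C\epsilon/\gamma$ at the points under consideration. Apply Proposition 2.1 to each $H_v$ and integrate over $v$. We obtain

$$\operatorname{vol}F(\Gamma\cap V)\le C\rho^N\gamma^a|\det A_1|\,\omega_{N-a}(\epsilon/\gamma)^\alpha.$$

Now

$$|\det A_1|\le K^a\Delta_{1/K}(A),\qquad\omega_{N-a}\le N^{a/2}\omega_N,\qquad\gamma K\sqrt N\le1,$$

and $(\epsilon/\gamma)^\alpha\le\gamma^{5p-1}$. Thus (4) holds again.

Finally, we average over the centers. The centers of the cells containing a given point fill a set of measure $\omega_N\rho^N\omega_k\rho^{2k}$. By Fubini's theorem,

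$$\omega_N\rho^N\omega_k\rho^{2k}\operatorname{vol}F(\Gamma)\le\iint\operatorname{vol}F(\Gamma\cap V)\,dz_0\,d\theta_0.$$

If $V$ meets $\Gamma$, then $F(z_0,\theta_0)$ is within $2K\rho\le\sigma/N$ of $Q$. Hence (2) and (4) give

$$\operatorname{vol}F(\Gamma)\le CK\rho^{-2k}\gamma^{5p-1}\operatorname{vol}Q.$$

Since $K\le\gamma^{-1/2}$ and $\rho\ge\gamma^2/100$, the coefficient is at most $C\gamma^p=C\epsilon^{\alpha/5}$. □

## 3. Kuhn–Tucker Map of a Convex Program

A *program* is a pair $\pi=(f,g)$ of $C^2$ maps from $2B\subset R^n$ to $R^p$ and $R^m$, with convex components and $m\ge1$. It represents the problem

$$\text{minimize } f(x),\qquad\text{subject to } g(x)\le0,\quad x\in2B,$$

with the ordering cone $R^p_+$. Let $S(\pi)$ be its set of Pareto optimal solutions, and let $W(\pi)=f(S(\pi))$ be its Pareto front. We denote by $\|\pi\|_{C^j}$ the largest norm on $2B$ of a derivative of order $0,\dots,j$ of a component of $\pi$.

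We fix a program $\pi^0=(f^0,g^0)$ and numbers $L\ge1$ and $0<\sigma\le1$.

**Assumption 3.1**

(i) $\pi^0$ is of class $C^{q+1}$, and $\|\pi^0\|_{C^{q+1}}\le L$.

(ii) If $g^0_j(x)\le2\sigma$ for all $j$, then $x\in B$.

(iii) There is a point $x^\circ$ with $g^0_j(x^\circ)\le-3\sigma$ for all $j$.

Condition (iii) holds for any feasible problem whose constraints have been relaxed by $3\sigma$. Put

$$N=n+m,\qquad\Lambda=NL/\sigma,\qquad Q=[-\sigma,\sigma]^N.$$

For $(c,\hat u)\in Q\subset R^n\times R^m$, the perturbed program $\hat\pi$ has the components

$$f^0_i(x)+\langle c,x\rangle,\qquad g^0_j(x)-\hat u_j.\tag{6}$$

We write the Kuhn–Tucker conditions as one smooth equation, using the device of Zangwill and Garcia (Ref. 16) for complementarity. Let $v^\pm=\max(\pm v,0)$ and

$$\psi(t)=4\Lambda\,t|t|^q,$$

both applied componentwise. Let $\mu_1(\theta),\dots,\mu_p(\theta)$ be the squared coordinates of the unit vector in $R^p$ with spherical angles $\theta\in T^k$. Then $\mu$ maps $T^k$ smoothly onto the simplex of weights, and $\nabla\mu_i=0$ wherever $\mu_i=0$.

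**Definition 3.1.** The Kuhn–Tucker map of $\pi$ is $F_\pi(x,t,\theta)=\Phi_\pi(x,\psi(t),\theta)$, where $t\in R^m$ and

$$\Phi_\pi(x,v,\theta)=\Big(\sum_i\mu_i(\theta)\nabla f_i(x)+\sum_jv_j^+\nabla g_j(x),\ -g(x)-v^-\Big).\tag{7}$$

Its zero set is denoted by $\mathcal M(\pi)$.

At a zero, $\lambda=\psi(t)^+$ is the multiplier vector and $\psi(t)^-$ is the slack vector. Since the weights sum to one,

$$F_{\hat\pi}=F_{\pi^0}+(c,\hat u).\tag{8}$$

Let $Z=B\times[-1,1]^m$.

**Lemma 3.1.** Let $\pi$ be a program with $\|\pi-\hat\pi\|_{C^2}\le\sigma$. Then $\mathcal M(\pi)$ is a nonempty, compact, connected subset of $Z\times T^k$, on which $\sum_j\lambda_j\le4\Lambda$. Its projection to the $x$-space contains $S(\pi)$.

**Proof.** The feasible set of $\pi$ lies in $B$, and $g_j(x^\circ)\le-\sigma$ for all $j$. Thus every weighted sum $f_\mu=\sum\mu_if_i$ has minimizers and multipliers. By convexity, every Pareto optimal solution minimizes such a sum. A minimizer $x$ also minimizes the Lagrangian, so

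$$\sigma\sum_j\lambda_j\le f_\mu(x^\circ)-f_\mu(x)\le2(L+\sigma\sqrt n+\sigma)\le4NL.$$

The slacks are at most $L+2\sigma\le4\Lambda$. Hence $|t_j|\le1$, and $\mathcal M(\pi)$ is a compact subset of $Z\times T^k$.

Its fiber over $\theta$ is a continuous image of the product of two nonempty convex sets, the minimizers and the multipliers. A compact space which maps continuously onto $T^k$ with connected fibers is connected. □

**Lemma 3.2.** Suppose that $DF_\pi$ is surjective at $(x,t,\theta)\in\mathcal M(\pi)$. Then no feasible $x'\ne x$ satisfies $f(x')\le f(x)$.

**Proof.** Suppose that $x'$ does, and let $d=x'-x$. Consider the terms with positive coefficients in the Lagrangian $\sum\mu_if_i+\sum\lambda_jg_j$. On the segment $[x,x']$, none of them exceeds its value at $x$. Since $x$ minimizes their sum, each of them is constant on this segment.

Therefore $\langle\nabla f_i(x),d\rangle=0$ if $\mu_i>0$, and $\langle\nabla g_j(x),d\rangle=0$ if $\lambda_j>0$. Moreover, the positive semidefinite Hessian of the Lagrangian annihilates $d$. The derivatives of $\mu_i$ and $\lambda_j$ vanish where these functions vanish. Hence $(d,0)^TDF_\pi=0$, a contradiction. □

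The next proposition supplies the volume bound.

**Proposition 3.1.** Under Assumption 3.1, the map $F=F_{\pi^0}$, with $z=(x,t)$, satisfies the hypotheses of Theorem 2.1 with $K=C\Lambda^6$. Moreover, for any programs $\pi,\pi'$, we have on $(Z+B)\times T^k$

$$|F_\pi-F_{\pi'}|\le K\|\pi-\pi'\|_{C^1},\qquad\|DF_\pi-DF_{\pi'}\|\le K\|\pi-\pi'\|_{C^2}.\tag{9}$$

**Proof.** Let $\eta=1/(C_1\Lambda^2)$ and $K=\eta^{-3}$, where $C_1$ is sufficiently large in terms of $p$ and $q$. The functions $\psi^\pm$ are of class $C^q$. By (7), the derivatives of $F$ up to order $q$ are bounded by $C\Lambda^2\le K$, and (9) holds. It remains to prove (2).

Fix $\theta$, omit it from the notation, and write $\Phi=\Phi_{\pi^0}$. Define

$$\Psi(x,t)=\Phi(x,v)+\eta(x,v^+),\qquad v=\psi(t)+\eta t.$$

This locally Lipschitz map is injective. Indeed, suppose that $\Psi(x,t)=\Psi(x',t')$, and take the inner product of the difference with $(x-x',v^+-v'^+)$. The terms containing $f^0$ and $g^0$ have a nonnegative sum by convexity. The slack terms contribute $\langle v^+,v'^-\rangle+\langle v'^+,v^-\rangle\ge0$. Hence $x=x'$ and $v^+=v'^+$. It follows that $v^-=v'^-$, and so $t=t'$.

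On $Z+B$,

$$\|\Psi-F\|_\infty\le C\Lambda\eta\le\sigma/N.\tag{10}$$

We now compare the Jacobians at a point where no $t_j$ vanishes. Let $J=\{j\mid t_j>0\}$. Let $G_J$ and $G_{J^c}$ be the corresponding row blocks of $Dg^0(x)$, and let $H\succeq0$ be the Hessian of the Lagrangian with multipliers $\psi(t)^+$. Order the rows and columns as $(x,J,J^c)$. Then

$$D_zF=\operatorname{diag}(M,I)\;U\;\operatorname{diag}(I_n,\psi'(t)),$$

where

$$M=\begin{pmatrix}H&G_J^T\\-G_J&0\end{pmatrix},\qquad U=\begin{pmatrix}I&0&0\\0&I&0\\-G_{J^c}&0&I\end{pmatrix}.$$

Since $M+M^T\succeq0$, we have $(M+\eta I)^T(M+\eta I)\succeq M^TM+\eta^2I$. Thus $\Delta_\eta(M)\le\det(M+\eta I)$. Since $\det U=1$ and $\|U^{-1}\|\le2\Lambda$,

$$\Delta_\eta(U)\le(1+4\eta^2\Lambda^2)^{N/2}\le2.$$

The identity blocks together contribute a factor of at most $(1+\eta^2)^{N/2}\le2$. Lemma 2.1 therefore gives

$$\Delta_{1/K}(D_zF)\le4\det(M+\eta I)\prod_j(\psi'(t_j)+\eta).\tag{11}$$

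On the other hand,

$$\det D\Psi=\det(M+\eta I+E)\prod_j(\psi'(t_j)+\eta),$$

where $E=\operatorname{diag}(\eta\sum_jt_j^+\nabla^2g^0_j,0)\succeq0$. For $\tau\ge0$, the matrix $M+\eta I+\tau E$ and its inverse have positive definite symmetric parts. Hence

$$\frac{d}{d\tau}\log\det(M+\eta I+\tau E)=\operatorname{tr}[(M+\eta I+\tau E)^{-1}E]\ge0.$$

So the right-hand side of (11) is at most $4\det D\Psi$.

By (10), $\Psi$ maps the domain of integration in (2) into $(1+2/N)Q$. Since $\Psi$ is injective, the change of variables formula bounds the integral by $4(1+2/N)^N\operatorname{vol}Q\le K\operatorname{vol}Q$. □

## 4. Sensitivity Analysis in Convex Multiobjective Programming

We denote the Hausdorff distance by $d_H$. The following is our main result.

**Theorem 4.1.** Suppose that Assumption 3.1 holds, and let $(c,\hat u)$ be uniformly distributed in $Q$. For $0<\delta<1$, put

$$\kappa=C(\Lambda^{15p}/\delta)^{5/\alpha},\tag{12}$$

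where $C$ is sufficiently large in terms of $p$ and $q$. With probability at least $1-\delta$, the following statements hold for all programs $\pi,\pi'$ within $C^2$-distance $\kappa^{-2}$ of $\hat\pi$.

(i) Every feasible minimizer of a weighted sum of the objectives of $\pi$, with weights in the simplex, belongs to $S(\pi)$. The objective map is one-to-one on $S(\pi)$.

(ii) We have

$$d_H(S(\pi),S(\pi'))\le\kappa\|\pi-\pi'\|_{C^1},\qquad d_H(W(\pi),W(\pi'))\le\kappa\|\pi-\pi'\|_{C^1}.\tag{13}$$

**Proof.** Take $K$ from Proposition 3.1, and choose $\epsilon\le1$ so that the coefficient of $\operatorname{vol}Q$ in (3) equals $\delta$. By Theorem 2.1, (8), and Lemma 3.1, with probability at least $1-\delta$,

$$s(DF_{\hat\pi})>\epsilon\quad\text{on all of }\mathcal M(\hat\pi).$$

Assume this, and put

$$r=\epsilon/(4K),\qquad\nu=\epsilon^2/(64K^2)\le\sigma.$$

Let $\mathcal N$ be the convex set of programs within $C^2$-distance $\nu$ of $\hat\pi$. For $\pi\in\mathcal N$, on the $r$-neighborhood of $\mathcal M(\hat\pi)$,

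$$s(DF_\pi)\ge\epsilon-Kr-K\nu\ge\epsilon/2.\tag{14}$$

Let $\pi,\pi'\in\mathcal N$, and let $\zeta\in\mathcal M(\pi)$ be within $r/2$ of $\mathcal M(\hat\pi)$. Put $\pi_\tau=(1-\tau)\pi+\tau\pi'$ and solve

$$\dot\zeta=-(DF_{\pi_\tau}(\zeta))^\dagger(F_{\pi'}-F_\pi)(\zeta),$$

starting from the given point. Here $\dagger$ denotes the pseudoinverse. In the $r$-neighborhood, the right-hand side is continuous. By (9) and (14), its norm is at most

$$(2K/\epsilon)\|\pi-\pi'\|_{C^1}\le r/4.\tag{15}$$

Hence a solution exists on $[0,1]$. Since $F_\pi$ is affine in $\pi$, we have $F_{\pi_\tau}(\zeta(\tau))=0$ throughout. Thus the distance from the initial point to $\mathcal M(\pi')$ is bounded by (15).

Starting from $\hat\pi$, we see that each $\mathcal M(\pi)$ has a point within $r/4$ of $\mathcal M(\hat\pi)$. Ending at $\hat\pi$, we see that it has no point whose distance from $\mathcal M(\hat\pi)$ lies in $(r/4,r/2]$. Since $\mathcal M(\pi)$ is connected, all of it lies within $r/4$ of $\mathcal M(\hat\pi)$. Therefore (14) holds on all of $\mathcal M(\pi)$, and

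$$d_H(\mathcal M(\pi),\mathcal M(\pi'))\le(2K/\epsilon)\|\pi-\pi'\|_{C^1}.$$

Lemmas 3.1 and 3.2 now give (i), and they show that $S(\pi)$ is the projection of $\mathcal M(\pi)$. The objective gradients are bounded by $K$, so (13) holds on $\mathcal N$ with the constant $CK^2/\epsilon$. Finally,

$$K^2/\epsilon\le C\Lambda^{12}(\Lambda^{12p}/\delta)^{5/\alpha}\le C(\Lambda^{15p}/\delta)^{5/\alpha}.$$

A sufficiently large constant in (12) also ensures that $\kappa^{-2}\le\nu$. □

For data of class $C^{p+2}$, we have $\alpha=1/p$. If $q\ge2p-1$, then $\alpha\ge1/2$, and $\kappa\le C\Lambda^{150p}\delta^{-10}$.

We now return to the perturbation map of Ref. 1. Keep $c$ fixed, and write $W(u)$ for the front of (6) with $u$ in place of $\hat u$. Its modulus is

$$\operatorname{lip}W(\hat u)=\limsup_{u,u'\to\hat u,\ u\ne u'}d_H(W(u),W(u'))/\|u-u'\|_\infty.$$

Recall that $y$ belongs to the contingent derivative $DW(\hat u,\hat y)(u)$ if $\hat y+h_ly^l\in W(\hat u+h_lu^l)$ for some $h_l\downarrow0$ and $(u^l,y^l)\to(u,y)$.

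**Corollary 4.1.** On the event of Theorem 4.1, $\operatorname{lip}W(\hat u)\le\kappa$. At every $\hat y\in W(\hat u)$, properly minimal or not, the contingent derivative has nonempty values, and

$$DW(\hat u,\hat y)(u)\subset DW(\hat u,\hat y)(u')+\kappa\|u-u'\|_\infty B,\qquad\text{for all }u,u'.$$

**Proof.** The first assertion is a special case of (13). Given sequences as above, (13) yields, for large $l$, points $\hat y+h_l\tilde y^l\in W(\hat u+h_lu')$ with $|\tilde y^l-y^l|\le\kappa\|u^l-u'\|_\infty$. A convergent subsequence gives the inclusion. The values are nonempty because $0\in DW(\hat u,\hat y)(0)$. □

**Corollary 4.2.** On the same event, let $0<\tau\le1/\kappa$. The solutions of at most $C(\kappa L/\tau^2)^{p-1}$ strongly convex scalar programs form a set within Hausdorff distance $\tau$ of $S(\hat\pi)$.

**Proof.** Add $\beta|x|^2/2$ to every objective, where $\beta=\tau/(4\kappa)$. By (13), the Pareto set moves by at most $\tau/2$. The new Pareto set consists of the unique weighted-sum minimizers $x(\mu)$. Strong convexity gives $|x(\mu)-x(\mu')|\le(L/\beta)\|\mu-\mu'\|_1$. Take a net of weights with mesh $\tau\beta/(2L)$. □

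**Remark 4.1.** Other noise distributions can be treated. Suppose that applying (6) with any fixed element of $Q$ changes the law of a random program by at most $\delta$ in total variation. Conditioning on this program in Theorem 4.1 shows that the conclusions hold around the program itself, except with probability $2\delta$ plus the probability that it violates Assumption 3.1. This covers independent Gaussian linear terms in the individual objectives together with Gaussian right-hand sides, all of standard deviation $\sigma\sqrt{pN}/\delta$.

The next two examples show that neither part of the noise can be omitted. In both, $p=2$ and $x=(z,v)\in R^2$. When the first objective has a unique minimizer, the second objective takes there the value $\max\{y_2\mid y\in W(u)\}$. This maximum is 1-Lipschitz with respect to $d_H$.

**Example 4.1.** (The objectives are not perturbed.) Let $c=0$ and $\sigma=1/10$. Take the constraints $\pm z\le1/2$ and $\pm v\le1/2$, and let

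$$f_1=(v-1)^2+M^{-q-1}\big(z-\tfrac14\sin Mv\big)^2,\qquad f_2=z.$$

For large $M$, these functions are convex on $2B$, and Assumption 3.1 holds with $L$ independent of $M$. At the minimizer of $f_1$, the variable $v$ equals its perturbed upper bound and $z=\frac14\sin Mv$. Hence $\operatorname{lip}W(\hat u)\ge M/8$ with probability tending to $2/3$ as $M\to\infty$, although $\Lambda$ is fixed.

**Example 4.2.** (The right-hand side is not perturbed.) The mechanism is that of Robinson's example of a non-Lipschitz solution map (Ref. 17). Let $\hat u=0$, $\sigma=1/100$, $h=z^2-v$, and

$$f=(v,z),\qquad g_1=h,\qquad g_2=h+(zh+h^2)/10,\qquad g_3=|x|^2-1/2.$$

In terms of the linear forms $dz$ and $dh$, the Hessian of $g_2$ has diagonal entries $2(1+z/10+h/5)$ and $1/5$, and off-diagonal entry $1/10$. It is positive definite on $2B$. Assumption 3.1 holds with $x^\circ=(0,1/2)$.

Fix any $c\in[-\sigma,\sigma]^2$. For small $\tau>0$, the equation $g_2=\tau$ has the smooth solution

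$$h=\phi(z,\tau)=\tau/(1+z/10)+O(\tau^2),$$

and $\partial_z\phi$ is nonzero and of order $\tau$.

Under the constraint $g_1\le u_1$ alone, the perturbed first objective is minimized at an abscissa $z_0$ independent of the small number $u_1$. Under $g_2\le\tau$ alone, it is minimized at an abscissa $z_\tau$ satisfying

$$2(z_\tau-z_0)=\partial_z\phi(z_\tau,\tau)\ne0.$$

The two minimizers are feasible, and hence optimal, for

$$u=(\phi(z_0,\tau),\tau,0)\quad\text{and}\quad u'=(\phi(z_\tau,\tau),\tau,0),$$

respectively. Their second objectives differ by at least $|z_\tau-z_0|/2$, while $\|u-u'\|_\infty=O(\tau)|z_\tau-z_0|$. Thus $\operatorname{lip}W(0)=\infty$ for every $c$.

The last example shows that the linear dependence on $p$ of the exponent obtained for $q\ge2p-1$ has the correct order.

**Example 4.3.** (The exponent must grow with $p$.) Fix $p\ge3$, put $\ell=p-2$, and let $M$ be a large integer. The variables are $z$, $v$, and $x_{li}$ for $l\le\ell$, $i\le M$. Each is bounded above and below by $\pm4\sigma$, where $\sigma=1/(8\sqrt n)$. Put $\beta=M^{-\ell/2}$, $a_l=\sum_ix_{li}$, and

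$$\phi=\tfrac12(\beta z-v)^2-2v-\frac1p\sum_l(a_l+z).$$

The objectives are $\phi+a_l+z$ for $l\le\ell$, followed by $\phi+z$ and $\phi$. Assumption 3.1 holds with $\Lambda\le CM^2$.

At every minimizer of a perturbed weighted sum, $v$ equals its upper bound. The coefficient of $x_{li}$ in this sum is $\mu_l-1/p+c_{li}$. Given a tuple $(i_1,\dots,i_\ell)$, choose

$$\mu_l=1/p-c_{li_l}\quad(l\le\ell),\qquad\mu_{p-1}=0.$$

Then the variables $x_{li_l}$ are free within their bounds, and the stationary value of $z$ is

$$z^*=v/\beta+\Big(\sum_lc_{li_l}-c_z\Big)\Big/\beta^2.$$

Call the tuple good if $|z^*|\le\sigma$. Each of the $\beta^{-2}$ tuples is good with probability at least $\beta^2/C$. Given that one tuple is good, any other is good with probability at most $\beta^2$, because it involves a new uniform variable. The number $X$ of good tuples thus satisfies $\mathbb EX\ge1/C$ and $\mathbb EX^2\le2\mathbb EX$. Hence a good tuple exists with probability at least $1/(2C)$.

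Fix a good tuple. Almost surely, the numbers $c_{li}$ are distinct. Consider the minimizer with all $x_{li_l}=0$. It is Pareto optimal, since the objectives with positive weights distinguish the minimizers from one another.

Any weighted-sum minimizer with nearly the same $a_1,\dots,a_\ell$ must have the same $\mu_1,\dots,\mu_\ell$, because changing $\mu_l$ moves $a_l$ by at least $3\sigma$. Since $\mu_{p-1}\ge0$, such a minimizer satisfies $z\le z^*$. Lowering the upper bound on $v$ by a small $\tau$ lowers $z^*$ by $\tau/\beta$. As $z$ and the $a_l$ are differences of objective values,

$$\operatorname{lip}W(\hat u)\ge1/(C\beta)\ge\Lambda^{(p-2)/4}/C$$

with a probability bounded below independently of $M$.

## 5. Sensitivity Analysis in Linear Multiobjective Programming

For linear programs, a direct argument gives a smaller exponent and a finite expectation. The bound involves no Hoffman constant or subdeterminant of the constraint matrix. The use of random right-hand sides to create slack is related to Ref. 9.

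**Theorem 5.1.** Suppose that $f^0$ and $g^0$ are affine and satisfy Assumption 3.1. If $(c,\hat u)$ is uniform in $Q$, then

$$\mathbb E\operatorname{lip}W(\hat u)\le C\Lambda^{5p+1}.$$

**Proof.** Let $G=Dg^0$. A basis is a set $J$ of $n$ indices with $G_J$ invertible, and we put $s_J=s(G_J)$. Almost surely, every feasible vertex has exactly $n$ active constraints. The feasible bases, and the active sets of the Pareto optimal faces, are then constant near $\hat u$. Each face is the convex hull of its vertices, and the vertex with basis $J$ moves by $G_J^{-1}(u-u')_J$. Hence

$$\operatorname{lip}W(\hat u)\le C\Lambda\sum_J1/s_J,\tag{16}$$

where the sum is over the bases which are optimal for some weight.

Put $\rho=1/(N\Lambda)$ and $\beta=\rho^2/(12\Lambda)$. Cover the simplex by at most $C(L/\beta)^{p-1}$ closed pieces on which the weighted objective gradient varies by at most $\beta$. Fix a piece. Let $E_J\subset Q$ be the set of $(c,u)$ for which $J$ is optimal for some weight in it.

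Choose a unit vector $e_J$ supported in $J$ with $|G^Te_J|=s_J$. On $E_J$, we have $\langle e_J,u\rangle=\langle e_J,g^0(x)\rangle$ for some $x\in B$. This quantity therefore ranges in an interval of length $2s_J$. Consider the translates

$$E_J+(-\rho G^T\mathbf 1_J,\ \rho\mathbf 1_{J^c}+\tau e_J),\qquad\tau\in3s_J\mathbb Z\cap[0,\beta],\tag{17}$$

where $\mathbf 1_J$ is the indicator vector of $J$. They lie in $(1+1/N)Q$. For fixed $J$, they are disjoint, and there are at least $\beta/(3s_J)$ of them.

They are also disjoint for different bases. Indeed, apart from the term $\tau e_J$, the translation raises the basic multipliers and the nonbasic slacks by $\rho$. A common point for $J\ne J'$ would thus give $x,x'\in B$ and nonnegative complementary pairs $(\lambda,w)$, $(\lambda',w')$. The vectors $\lambda_J$, $w_{J^c}$, $\lambda'_{J'}$, and $w'_{J'^c}$ would have all entries at least $\rho$, and

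$$|G^T(\lambda-\lambda')|\le\beta,\qquad|G(x-x')+w-w'|\le2\beta.$$

By Lemma 3.1, $|\lambda-\lambda'|\le10\Lambda$. Since $J\setminus J'$ and $J'\setminus J$ are nonempty,

$$2\rho^2\le\langle\lambda,w'\rangle+\langle\lambda',w\rangle=-\langle\lambda-\lambda',w-w'\rangle\le2\beta+20\Lambda\beta<2\rho^2,$$

which is impossible.

Adding the volumes of the sets (17), we obtain

$$\sum_J\operatorname{vol}(E_J)/s_J\le(9/\beta)\operatorname{vol}Q.$$

Now sum over the pieces, and use (16) and $L/\beta\le12\Lambda^5$. □

## 6. Conclusions

For smooth convex programs satisfying Assumption 3.1, we have given a quantitative probabilistic answer to Tanino's question on the Lipschitz continuity of the perturbation map. After a small random linear perturbation of the objectives and of the right-hand side, the whole front is locally Lipschitz with high probability. For a fixed number of objectives, its constant is polynomial in the size of the problem and the reciprocal noise level (Theorem 4.1). Both perturbations are necessary, and for sufficiently smooth data the exponent has the correct order in $p$.

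Several questions remain. The numerical factors in our exponents are far larger than those of the lower bound, and we do not know the least smoothness for which a polynomial bound holds. We have proved a finite expected modulus only in the linear case. Nonconvex problems and nonsmooth conic constraints are not covered.
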